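\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vze}{\boldsymbol{\zeta}}
\newcommand{\vom}{\boldsymbol{\omega}}
\newcommand{\dn}[1]{[\![#1]\!]}

\title{Streaming PCA at the Precision of Its Answer}
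\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Describing a direction in $\R^d$ to $\sin^2$ error $\eps$ takes about $\frac d2\log_2\frac1\eps$ bits. We show that the top principal component of a stream can be computed in little more. For every eigengap $\Delta$, a total of $\frac d2\log_2\frac1\eps+O(d)+\tilde O(1/\lambda_1)$ bits suffices, accumulators included, where $\lambda_1$ is the top eigenvalue and the data lie in the unit ball. With $\beta$ bits per coordinate, the quantization error is $O(4^{-\beta})$ whenever $\Delta\ge 1/d$ or $\lambda_1$ exceeds $1/d$ by a polylogarithmic factor. This is optimal for any number format. The bounds of Dasgupta, Kumar, Pandey and Sarkar are larger by a factor of at least $\Delta^{-2}\log n$, and they use exact batch sums. When $\lambda_1\asymp\Delta\ge1/d$ and $\eps\le\log^{-2}d$, we also determine the number of samples needed at a given precision, up to constant factors.
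\end{abstract}

\section{Introduction}

Low-precision arithmetic saves memory by keeping each number on a coarse grid. Stochastic rounding makes the resulting errors unbiased, so that a learning algorithm can treat them as noise \cite{qsgd,halp}. Some loss of accuracy is unavoidable, because the answer itself must be rounded. The question is how much more precision is needed to \emph{compute} the answer than to \emph{store} it.

There are two reasons to expect a difference. First, a running sum of many small updates needs a fine grid, which is why low-precision methods often keep a wide accumulator for every coordinate. Second, an iteration that contracts slowly also forgets its rounding errors slowly. The scalar recursion $x\leftarrow(1-g)x+\xi$ multiplies the variance of $\xi$ by about $1/g$. This suggests that every coordinate needs a number of extra bits logarithmic in the condition number. We show that PCA can avoid both costs, the second under a mild condition on the spectrum.

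\paragraph{Principal Component Analysis.} Given independent samples with covariance $\Sig$, the task is to estimate the leading eigenvector $\m v_1$ in one pass. Oja's algorithm \cite{oja} does this with $O(d)$ real numbers. Its $\sin^2$ error after $n$ samples is of order $\V/(n\Delta^2)$, where $\V$ is a variance parameter and $\Delta$ is the eigengap \cite{jain}.

Dasgupta, Kumar, Pandey and Sarkar \cite{dkps} analyzed Oja's algorithm with $\beta$-bit linear and logarithmic grids. Table~\ref{tab} lists their bounds, which to our knowledge are the best available. Their main result, for a batched algorithm, has a quantization error proportional to $\Delta^{-2}\log n$. It requires $2^\beta\gtrsim\sqrt d\log(n)/\Delta$, and the sum over each batch is kept exactly. Their bound without batching grows almost linearly in $n$.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Kept between samples & Statistical error & Quantization error\\
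\midrule
\cite[Thm.~2]{dkps}, linear & $\beta$-bit vectors, exact sum & $\frac{\V\log n}{n\Delta^2}$ & $4^{-\beta}\,\frac{d\log n}{\Delta^2}$\\[4pt]
\cite[Thm.~2]{dkps}, logarithmic & $\beta$-bit vectors, exact sum & $\frac{\V\log n}{n\Delta^2}$ & $4^{-\beta}\,\frac{(\beta^2+\log^2d)\log n}{\Delta^2}$\\[4pt]
\cite[Thm.~3]{dkps}, logarithmic & $\beta$-bit vectors & $\frac{\V\log n}{n\Delta^2}$ & $4^{-\beta}\,\frac{(\beta^2+\log^2d)\,n}{\log n}$\\[4pt]
This paper & $\beta d+O(\log n)$ bits in all & $\frac{\V\log n}{n\Delta^2}$ & $4^{-\beta}$\\[4pt]
This paper, wide accumulator & $\beta d+O(d\log n)$ bits in all & $\frac{\V}{n\Delta^2}$ & $4^{-\beta}$\\
\bottomrule
\end{tabular}
\caption{Orders of the $\sin^2$ error, omitting initialization terms. The last two rows are Corollary~\ref{cor:budget} when $\Delta\ge1/d$ or $\lambda_1\ge\operatorname{polylog}(n)/d$. In the remaining case their last entry is multiplied by $(d\Delta)^{-2}$, and is still smaller than in the first two rows.}
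\label{tab}
\end{table}

\paragraph{Our Contributions.}
\begin{enumerate}
\item We prove a general theorem for the power method with adaptive, conditionally centered noise (Theorem~\ref{thm:general}). It shows that the eigengap amplifies noise in only $O(1/\lambda_1)$ directions, and it controls the whole trajectory from a random start.
\item We give an algorithm whose entire state has $\frac d2\log_2\frac1\eps+O(d+1/\Delta)$ bits, plus a logarithmic term (Theorem~\ref{thm:plain}). A variant that compensates for its rounding errors replaces $1/\Delta$ by $\tilde O(1/\lambda_1)$ (Theorem~\ref{thm:comp}). These are the main results.
\item We give lower bounds that hold for every algorithm and number format. They show that the constant $\frac12$ is sharp, and that the logarithmic factor in the statistical error cannot be removed at low precision (Corollary~\ref{cor:tight}). A penalty of this form was found for mean estimation by Wu, Wang and Deng \cite{wwd}.
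\end{enumerate}

Section~\ref{sec:setup} defines the model. Section~\ref{sec:main} states the lower bounds, the algorithms and their guarantees. Section~\ref{sec:tech} outlines the arguments, and Section~\ref{sec:conc} lists what remains open. Full proofs are in the appendix.

\section{Problem Setup and Preliminaries}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $J\subseteq[d]$, the vector $\m x_J$ agrees with $\m x$ on $J$ and is zero elsewhere. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(d/(\Delta\eps))$. Logarithms are natural unless a base is shown. The error is $\sin^2(\m w,\m v)=1-(\m w^\top\m v)^2/(\|\m w\|^2\|\m v\|^2)$.

\begin{assumption}\label{as}
The vectors $\m X_1,\m X_2,\dots$ are iid, have mean zero, and lie in the unit ball of $\R^d$, $d\ge2$. Their covariance $\Sig$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $\m v_1,\dots,\m v_d$. We are given $0<\Delta\le\Lambda\le1$ and $0<\V\le\Lambda$ such that
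\[
\lambda_1-\lambda_2\ge\Delta,\qquad \Lambda/8\le\lambda_1\le\Lambda,\qquad \|\E(\m X\m X^\top-\Sig)^2\|\le\V .
\]
\end{assumption}

The choice $\V=\Lambda$ is always valid, since $\E(\m X\m X^\top)^2\preceq\Sig$. The variance condition is implied by the condition $\E\|\m X\m X^\top-\Sig\|^2\le\V$ of \cite{dkps}. Remark~\ref{rem:scale} explains how to find $\Lambda$ from the data.

A \emph{$B$-bit algorithm} keeps a state $M_t\in\{0,1\}^B$ after sample $t$. The state is a function of $t$, $M_{t-1}$, $\m X_t$ and randomness independent of the data. The output is a function of the last state and the randomness. Everything carried from one sample to the next is therefore counted. Arithmetic within the processing of one sample is exact, as in \cite{dkps}. The lower bounds allow a free random tape that can be reread. Our algorithms use only fresh randomness and pay for their own counters.

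An algorithm is \emph{$\eps$-accurate} if $\Prob(\sin^2(\m w,\m v_1)\le\eps)\ge0.9$ for its output $\m w$, under every distribution satisfying Assumption~\ref{as}. Throughout, $0<\eps\le\frac12$ and
\[
L:=\log\frac{\log(4d)}{\Delta\eps},\qquad \chi:=1+\frac{\min(\Lambda,1/d)}{\Delta}.
\]
Note that $L\ge1$, that $\chi\le2$ if $\Delta\ge1/d$, and that $d\log\chi\le1/\Delta$.

\subsection{Quantization Scheme and Rounding}

\textbf{Stochastic rounding.} The operator $\Q(\m x,\delta)$ sends each coordinate of $\m x$, independently, to one of its two neighbours in $\delta\Z$ so that the mean is preserved. Each coordinate of the error is at most $\delta$ in magnitude and has variance at most $\delta^2/4$. Since $0$ is a grid point, $\E\|\Q(\m x,\delta)\|_1=\|\m x\|_1$.

\textbf{Storage.} We store grid vectors with a Golomb--Rice code \cite{golomb}. Variable-length codes are used for a similar purpose in \cite{qsgd}. For $R\ge1$,
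\begin{equation}\label{eq:code}
\text{every }\m x\in\Z^p\text{ with }\|\m x\|_1\le Rp\text{ can be stored in }p(\log_2R+4)\text{ bits.}
\end{equation}
Indeed, put $b=\lceil\log_2R\rceil$. For each coordinate write its sign, the $b$ low bits of $|x_i|$, and $\lfloor|x_i|/2^b\rfloor$ in unary with a stop bit. The length is at most $p(b+2)+\|\m x\|_1/2^b$. The hypothesis of \eqref{eq:code} holds whenever $\|\m x\|\le R\sqrt p$.

\section{Main Results}\label{sec:main}

\subsection{Lower Bounds}

Lemmas 1 and 2 of \cite{dkps} concern outputs on two particular grids. The following bounds concern all algorithms. The first is the usual covering bound.

\begin{lemma}[Bits]\label{lem:bits}
If some distribution satisfies Assumption~\ref{as}, every $\eps$-accurate $B$-bit algorithm has $B\ge\frac{d-1}2\log_2\frac1\eps-1$.
\end{lemma}

\begin{lemma}[Samples]\label{lem:samples}
Let $d\ge8$, $\Delta\le\frac18$, $\eps\le10^{-6}$ and $\Lambda=\V=4(\Delta+1/d)$. Every $\eps$-accurate $\beta d$-bit algorithm reads
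\[
n\gtrsim\frac{\V}{\Delta^2\eps}\left(1+\frac{\log(1/(\Delta\eps))}{\beta}\right)\quad\text{samples.}
\]
\end{lemma}

Lemma~\ref{lem:samples} is the counterpart for PCA of the bound of \cite{wwd} for means. Both lemmas are proved in Appendix~\ref{app:lower}.

\subsection{Quantized Power Method with a Shared Accumulator}

We use the stochastic power method \cite{mcj,hp} with growing batches \cite{lll}. Fix $s\ge1$. Up to a constant factor, $s$ is the number of working bits per coordinate. Split $[d]$ into $K:=\lceil L/s\rceil$ blocks of size at most $\lceil d/K\rceil$. One accumulator, of the length of a block, serves the blocks in turn. It computes
\[
\textsc{Mult}(\m x,J,m,\delta):=\sum_{m\text{ fresh samples }\m X}\Q\left(\frac{\m X_J(\m X^\top\m x)}{m},\ \frac{\delta\Delta}{m}\right),
\]
which is an unbiased estimate of $(\Sig\m x)_J$. The old iterate is needed until the last block is finished. We therefore store the new one through its difference $\m h$ from the old one.

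The run has stages $k=0,\dots,k_*$, where $k_*:=\lceil\log_4(1/\eps)\rceil$. For a small absolute constant $c>0$, set
\begin{equation}\label{eq:par}
\begin{gathered}
g:=\frac{\Delta}{4\Lambda},\qquad r:=16\min(d,1/\Lambda),\qquad H:=d+\frac rg,\qquad \mu_k:=c\,4^{-k},\\
T_0:=\Big\lceil\frac2g\log\frac{2gH}c\Big\rceil,\qquad T_k:=\Big\lceil\frac8g\Big\rceil\ \ (k\ge1),\qquad q_k:=\frac{\mu_k}{2(H+T_0)} .
\end{gathered}
\end{equation}
Stage $k$ has $T_k$ steps and ends with step $t_k:=T_0+\dots+T_k$. It uses a grid $\delta_k$ and a batch size $m_k$, chosen in Section~\ref{sec:choose}, and a radius $\eta_k:=\min(1,2^{k_*-2k})$.

Algorithm~\ref{alg:main} has a \emph{plain} version, in which $\m y=\m0$ throughout, and a \emph{compensated} version, described in Section~\ref{sec:comp}. The iterate is $\m w:=\bar{\m w}-\m y$. The vector $\m u:=\m w/\|\m w\|$ (zero if $\m w=\m0$) is recomputed when needed and is never stored.

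\begin{algorithm}[H]
\caption{Quantized power method with a shared accumulator}\label{alg:main}
\begin{algorithmic}[1]
\State $\bar{\m w}\gets\Q(\m u_{\rm init},\delta_0)$ for a uniformly random unit vector $\m u_{\rm init}$; \ $\m y\gets\m0$; \ $\rho\gets\Lambda$
\For{$k=0$ to $k_*$}
\If{$k\ge1$}
\State $\rho\gets$ mean of $\Q((\m X^\top\m u)^2,\Lambda\mu_k)$ over $m_k$ fresh samples, clipped to $[\Lambda/8,\Lambda]$
\EndIf
\For{$T_k$ steps}
\State $\m h\gets\m0$; \ $\m y'\gets\m0$
\For{each block $J$}
\State $\m p\gets\textsc{Mult}(\m u/\rho,J,m_k,\delta_k)$; \ $\bar{\m p}\gets\Q(\m p,\delta_k)$; \ $\m h\gets\m h+\bar{\m p}-\bar{\m w}_J$\label{line:mult}
\State $\m y'\gets\m y'+\textsc{Compensate}(\bar{\m p}-\m p,\delta_k)$\Comment{compensated version only}
\EndFor
\State $\bar{\m w}\gets\bar{\m w}+\m h$; \ $\m y\gets\m y'$
\EndFor
\EndFor
\State \Return $\m w$\Comment{abort at once if ever $\|\bar{\m w}\|>3$ or $\|\m h\|>12\eta_k$}
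\end{algorithmic}
\end{algorithm}

\subsection{Guarantees for the Power Method with Adaptive Noise}

Let $\m A:=\Sig/\lambda_1$, and let $\m P$ project onto the eigenvectors with $\lambda_j>\lambda_1/2$. Since $\Tr\Sig\le1$, the rank of $\m P$ is at most $r$. Consider a recursion
\begin{equation}\label{eq:rec}
\m z_t=(\m A+\m N_t)\m z_{t-1}+\vxi_t,\qquad 1\le t\le t_{k_*},
\end{equation}
with $\m z_t,\m N_t,\vxi_t$ adapted to a filtration $(\F_t)$. Assume that $\E\m z_0\m z_0^\top\preceq2\m I$ and $\Prob(|\m v_1^\top\m z_0|\le0.002)\le0.01$. In the conditions below, $k$ is the stage containing step $t$.
\begin{enumerate}
\item[(i)] $\m N_t$ is centered and independent of $\F_{t-1}$. Both $\|\E\m N_t\m N_t^\top\|$ and $\|\E\m N_t^\top\m N_t\|$ are at most a number $\nu_k\le\mu_k/(2T_k)$.
\item[(ii)] Given $\F_{t-1}$ and $\m N_t$, the vector $\vxi_t$ is centered with covariance $\|\m z_{t-1}\|^2\Gam_t$, where $\Tr\Gam_t\le\mu_k/2$ and $\|\m P\Gam_t\m P\|\le q_k$.
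\item[(iii)] Either $\|\Gam_t\|\le q_0$ throughout stage $0$, or $\nu_0\le q_0$.
\item[(iv)] With probability at least $1-c$, $\|\vxi_t\|^2\le\mu_k\|\m z_{t-1}\|^2$ for all $t$.
\end{enumerate}

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that the following holds for $c\le1/24$. Under the conditions above, there is an event $\mathcal G$ of probability at least $0.99-Cc$ on which $\m v_1^\top\m z_t$ is nonzero and has the same sign for all $t$. Moreover, for all $1\le k\le k_*$ and $x>0$,
\[
\Prob\Big(\mathcal G\ \text{ and }\max_{t_{k-1}\le t\le t_k}\sin^2(\m z_t,\m v_1)>x\Big)\le\frac{C\mu_k}x .
\]
\end{theorem}

\begin{remark}
A single step may add noise whose total variance is of the same order as the target error $\mu_k$. The eigengap restricts only the part of $\vxi_t$ in the range of $\m P$. In Theorem~1 of \cite{dkps}, the whole variance is multiplied by a factor proportional to the number of batches.
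\end{remark}

\subsection{Choosing the Quantization Parameters}\label{sec:choose}

For the plain version, let $\delta_0$ be the largest power of two with $\delta_0^2\le2^{-11}c/(H+T_0)$, and set
\[
\delta_k:=2^{-k}\delta_0,\qquad m_k:=\Big\lceil\frac{128\,\V\,T_k}{\mu_k\Lambda^2}\Big\rceil .
\]

\begin{theorem}[Plain version]\label{thm:plain}
Under Assumption~\ref{as}, for every $s\ge1$, the plain version of Algorithm~\ref{alg:main} is $\eps$-accurate. It performs $O(d)$ arithmetic operations per sample, and its memory $B$ and sample size $n$ satisfy
\begin{align*}
B&\le\frac d2\log_2\frac1\eps+d\log_2\chi+O(sd+L),\\
n&\lesssim\Big(1+\frac Ls\Big)\left(\frac{\V}{\Delta^2\eps}+\frac{\V\log^2d}{\Delta^2}+\frac\Lambda\Delta\log\frac d\eps\right).
\end{align*}
\end{theorem}

Together with Lemmas~\ref{lem:bits} and~\ref{lem:samples}, this settles the trade-off between bits and samples when the gap is comparable to $\lambda_1$.

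\begin{corollary}[Optimal trade-off]\label{cor:tight}
For each $\gamma\in(0,\frac12)$ there are $d_0$ and $\eps_0>0$ with the following property. Let $d\ge d_0$, $1/d\le\Delta\le\frac18$, $\Lambda=\V=4(\Delta+1/d)$ and $\eps\le\min(\eps_0,\log^{-2}d)$.
\begin{enumerate}
\item If $\beta\le(\frac12-\gamma)\log_2\frac1\eps$, no $\beta d$-bit algorithm is $\eps$-accurate.
\item If $\beta\ge(\frac12+\gamma)\log_2\frac1\eps$, the least sample size of an $\eps$-accurate $\beta d$-bit algorithm is
\[
\Theta_\gamma\left(\frac1{\Delta\eps}\Big(1+\frac{\log(1/\Delta)}\beta\Big)\right).
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Unknown $\Lambda$]\label{rem:scale}
Try $\Lambda=1,\frac12,\frac14,\dots$ in turn, with $\V$ capped at $\Lambda$. For each guess run stage $0$, and estimate $\m u^\top\Sig\m u$ to within $\Lambda/8$ from $O(1+\V/(\Lambda\Delta))$ samples. By Chebyshev's inequality, the failure probabilities of the estimates with $\Lambda\ge\Delta$ sum to at most $0.01$. Accept the first guess whose estimate is at least $\Lambda/4$; then $\lambda_1\ge\Lambda/8$. The guess in $[\lambda_1,2\lambda_1)$ is accepted if its run has $\sin^2$ error at most $\frac14$, which has probability at least $0.98$ by Theorem~\ref{thm:general}. The proof of Theorem~\ref{thm:plain} gives success probability $0.98$, so the combined algorithm is $\eps$-accurate. The cost is $O(\log(2/\lambda_1))$ extra runs of stage $0$, with $\chi$ replaced by $1+1/(d\Delta)$.
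\end{remark}

\subsection{Removing the Eigengap from the Precision}\label{sec:comp}

For $\Delta\ll1/d$, Theorem~\ref{thm:plain} spends up to $\log_2(1/(d\Delta))$ extra bits on every coordinate. To avoid this, we give a few coordinates high precision and adjust them to cancel the rounding error within the range of $\m P$. The difficulty is that this subspace is unknown and too large to store.

Let $\ell:=\lceil C_2L\rceil$ for a large absolute constant $C_2$. First rotate every sample by flipping its coordinates with fixed random signs and applying the orthonormal discrete cosine transform. The output is rotated back at the end. Next, choose $\mathcal I\subseteq[d]$ by including each coordinate independently with probability $1/\ell$, and abort if $|\mathcal I|>2d/\ell$. Define $\m G\m x:=\ell\,\m x_{\mathcal I}$. The signs and $\mathcal I$ take $2d$ bits.

In this version, $\delta_0$ is the largest power of two with $\delta_0^2\le2^{-11}c/d$, so the grids $\delta_k=2^{-k}\delta_0$ do not depend on $\Delta$. We keep $m_k$ for $k\ge1$ and set
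\[
m_0:=\Big\lceil\frac{64\V}{q_0\Lambda^2}\Big\rceil,\qquad m':=\Big\lceil\frac{\ell^{14}}{\Lambda^2}\Big\rceil,\qquad R:=\Big\lceil\frac{\ell^{20}}{d\Delta}\Big\rceil .
\]

\begin{algorithm}[H]
\caption{$\textsc{Compensate}(\vom,\delta)$}\label{alg:comp}
\begin{algorithmic}[1]
\State $\m y^+\gets\m0$
\For{$R$ runs}
\State $\m x\gets\vom$
\For{$i=1$ to $\ell$}
\State $\m a\gets\m0$
\For{$j=1$ to $\ell$}
\State $\m b\gets\sum_J\Q\big(\textsc{Mult}((\m x-\m a)/\Lambda,J,m',\delta),\,\delta\big)$\Comment{abort at once if $\|\m b\|_1>\delta d/\ell$}\label{line:inner}
\State $\m a\gets\m a+\m b$
\EndFor
\State $\m y^+\gets\m y^+ +\m G\m a/R$; \ $\m x\gets(\m I-\m G)\m a$\Comment{$\m x$ is stored as a copy of $\m a$}
\EndFor
\EndFor
\State \Return $\m y^+$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Any eigengap]\label{thm:comp}
Let Assumption~\ref{as} hold and let $s\ge1$.
\begin{enumerate}
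\item If $\Delta\le1/d$ and $\Lambda\ge\ell^{40}/d$, the compensated version of Algorithm~\ref{alg:main} is $\eps$-accurate with $B\le\frac d2\log_2\frac1\eps+O(sd)$.
\item For all parameters, one of the two versions is $\eps$-accurate with $B\le\frac d2\log_2\frac1\eps+O(sd+L^{41}/\lambda_1)$.
\end{enumerate}
In both parts the algorithm performs $O(d\log d)$ arithmetic operations per sample, and
\[
n\lesssim\Big(1+\frac Ls\Big)\left(\frac{\V}{\Delta^2\eps}+\frac{\log^2d}{\Delta^2}+\frac\Lambda\Delta\log\frac d\eps\right).
\]
\end{theorem}

We now restate the two theorems for a fixed bit budget, which is the form used in \cite{dkps}.

\begin{corollary}[Fixed budget]\label{cor:budget}
There is an absolute constant $C$ such that the following holds. Let Assumption~\ref{as} hold with $\V\ge\Delta^2$, let $n\ge C\log^3(dn)/\Delta^2$, and let $\beta,s\ge1$. Then an algorithm with $\beta d+O(\log n)$ bits and $n$ samples achieves, with probability at least $0.9$,
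\[
\sin^2(\m w,\m v_1)\lesssim\frac{\V}{n\Delta^2}\Big(1+\frac{\log n}s\Big)+\chi^2\,4^{-(\beta-s)} .
\]
The factor $\chi^2$ can be dropped if $\Delta\ge1/d$ or $\Lambda\ge(C\log n)^{40}/d$.
\end{corollary}

The fourth row of Table~\ref{tab} is the case $s=1$. The fifth takes $s=\log n$ and $\beta+s$ in place of $\beta$. Theorem~2 of \cite{dkps} has a similar requirement on $n$, because it uses $\tilde\Theta(\Delta^{-2})$ batches.

\begin{remark}[Output on a prescribed grid]
Our vectors use $\beta$ bits per coordinate on average, so the grid-specific lower bounds of \cite{dkps} do not apply to them. If the output must lie on one of their grids, normalize it and round it once. This adds $O(\delta^2d)$ for their linear grid, and $O(\zeta^2+\delta_0^2d)$ for their logarithmic grid, in their notation. These terms match their Lemmas~1 and~2 up to constants.
\end{remark}

\section{Proof Techniques}\label{sec:tech}

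\textbf{Slow and fast directions.} Noise along $\m v_j$ survives for about $\lambda_1/(\lambda_1-\lambda_j)$ power steps. This is at most $2$ outside the range of $\m P$. Inside that range it can be $\lambda_1/\Delta$, but there are only $O(1/\lambda_1)$ such directions. Rounding to a grid of width $\delta$ therefore costs $\delta^2(d+1/\Delta)$. We prove Theorem~\ref{thm:general} by tracking the two groups separately. Rounding errors depend on the starting vector, so we also follow $\m v_1^\top\m z_t$ directly, as a martingale.

\textbf{Two iterates in the space of one.} In stage $k$, the iterate takes $k+O(1)$ bits per coordinate when $\chi=O(1)$. This leaves $k_*-k+O(1)$ bits for $\m h$. By Theorem~\ref{thm:general}, $\m h$ overflows during stage $k$ with probability $O(c(4^{-k}+4^{k-k_*}))$. These probabilities sum to $O(c)$, however many stages there are.

\textbf{Cancelling an error in an unknown subspace.} The matrix $\m F=\m I-(\m I-\Sig/\Lambda)^\ell$ is almost the identity on the range of $\m P$, and it has small trace. With $\m W=(\m I-\m G)\m F$ we have $\m G\m F=\m F-\m W$, and telescoping gives
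\begin{equation}\label{eq:tele}
\m I-\m C=(\m I-\m F)\sum_{i=0}^{\ell-1}\m W^i+\m W^\ell,\qquad\text{where }\m C:=\m G\m F\sum_{i=0}^{\ell-1}\m W^i .
\end{equation}
The small trace makes the powers of $\m W$ decay geometrically. Hence $\m C\vom$, which is supported on $\mathcal I$, has almost the same projection under $\m P$ as $\vom$. The intermediate vectors in the computation of $\m C\vom$ cannot be stored accurately. However, the computation is linear, so coarse stochastic rounding leaves it unbiased. Algorithm~\ref{alg:comp} averages many coarse runs, and only the short average needs high precision.

\section{Conclusion}\label{sec:conc}

The top principal component can be computed with only a constant number of bits per coordinate beyond those needed to store it, unless both $\Delta\ll1/d$ and $\lambda_1\le\tilde O(1/d)$. In that case of a nearly flat spectrum, we do not know whether the term $d\log_2\chi$ is necessary. The sample bound is proved optimal only in the setting of Corollary~\ref{cor:tight}. Our guarantees concern one component and a constant success probability. The results are theoretical: the constants and the exponent $40$ have not been optimized, and we report no experiments.

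\newpage
\appendix

Appendix~\ref{app:util} records two standard inequalities. Appendix~\ref{app:lower} proves the lower bounds. Appendices~\ref{app:general}, \ref{app:plain} and~\ref{app:comp} prove Theorems~\ref{thm:general}, \ref{thm:plain} and~\ref{thm:comp}. Appendix~\ref{app:cor} derives the corollaries, and Appendix~\ref{app:related} discusses related work.

\section{Utility Results}\label{app:util}

For a random vector, write $\|\m x\|_{L^p}:=(\E\|\m x\|^p)^{1/p}$.

\begin{lemma}[\cite{burk}]\label{lem:burk}
For $p\ge2$ and martingale differences $\m d_i$ in a Euclidean space,
$\|\sum_i\m d_i\|_{L^p}\le p\,(\sum_i\|\m d_i\|_{L^p}^2)^{1/2}$.
\end{lemma}

This is Burkholder's square function inequality, followed by the triangle inequality in $L^{p/2}$.

\begin{lemma}[Matrix Bernstein, \cite{tropp}]\label{lem:bern}
Let $\m Z_i$ be independent centered symmetric $d\times d$ matrices with $\|\m Z_i\|\le b$ and $\|\sum_i\E\m Z_i^2\|\le\sigma^2$. Then
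$\Prob(\|\sum_i\m Z_i\|\ge x)\le2d\exp\big(-\frac{x^2/2}{\sigma^2+bx/3}\big)$.
\end{lemma}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:bits}]
Apply a uniformly random rotation to an admissible distribution, so that $\m v_1$ is uniform. For fixed $\m w$, the variable $\sin^2(\m w,\m v_1)$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Its density relative to $\mathrm{Beta}(\frac{d-1}2,1)$ is increasing, so it is at most $\eps$ with probability at most $\eps^{(d-1)/2}$. For each random tape there are at most $2^B$ outputs. Hence $0.9\le2^B\eps^{(d-1)/2}$.
\end{proof}

The next lemma bounds the Fisher information in the last state. It combines the method of \cite{bgw}, which charges one state for information at every time scale, with the use of sub-Gaussian scores in \cite{bho}. We include a proof for completeness.

\begin{lemma}\label{lem:fisher}
Let $\m X_1,\dots,\m X_n$ be iid with finite support. Let $\psi$ take values in $\R^p$ and satisfy $\E e^{\m x^\top\psi(\m X)}\le e^{\|\m x\|^2}$ for all $\m x$. Put $\m S=\sum_{j\le n}\psi(\m X_j)$. For any deterministic $B$-bit algorithm,
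\[
\mathcal J:=\E\big\|\E[\m S\mid M_n]\big\|^2\le\min\Big(2np,\ \frac{24nB}{\log_2(n+1)}\Big).
\]
\end{lemma}

\begin{proof}
The hypothesis gives $\E\psi=\m0$ and $\E\psi\psi^\top\preceq2\m I$, which proves the first bound. For the second, extend the stream to all integer times by empty samples with $\psi=\m0$. Put $M_t=M_0$ for $t<0$ and $M_t=M_n$ for $t>n$. For a power of two $m\le n$, let
\[
\m S_{m,t}:=\sum_{t-2m<j\le t-m}\psi(\m X_j),\qquad \m Y_{m,t}:=\E[\m S_{m,t}\mid M_{t-2m},M_t].
\]
These vanish unless $1\le t\le3n$.

\emph{A fixed time.} Condition on a value of $(M_{t-2m},M_t)$. Let $D$ be the Kullback--Leibler divergence of the conditional law of $\m X_{(t-2m,t-m]}$ from its unconditional law. The variational formula for $D$ gives $\m x^\top\m Y_{m,t}\le D+m\|\m x\|^2$ for all $\m x$, so $\|\m Y_{m,t}\|^2\le4mD$. The state $M_{t-2m}$ is a function of $\m X_{\le t-2m}$, which is independent of the later samples. In terms of mutual information, it follows that
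\[
\frac{\E\|\m Y_{m,t}\|^2}{4m}\le I(\m X_{(t-2m,t-m]};M_{t-2m},M_t)\le I(\m X_{(t-2m,t-m]};M_t\mid\m X_{\le t-2m}).
\]
The intervals $(t-2m,t-m]$ are consecutive as $m$ doubles. By the chain rule, the right sides sum to at most the entropy of $M_t$. Thus $\sum_m\E\|\m Y_{m,t}\|^2/m\le4B$.

\emph{A fixed scale.} Fix a residue $a$ modulo $2m$, and let $\mathcal H_a:=\sigma(M_t:t\equiv a)$. Prescribing these states places a separate constraint on each block $\m X_{(t-2m,t]}$, and that constraint involves only its two end states. Hence $\E[\m S_{m,t}\mid\mathcal H_a]=\m Y_{m,t}$ for $t\equiv a$. These vectors are orthogonal in $L^2$, because
\[
\E[\m Y_{m,t}\mid\m X_{\le t-2m}]=\E[\m Y_{m,t}\mid M_{t-2m}]=\E[\m S_{m,t}\mid M_{t-2m}]=\m0 .
\]
Now $\sum_t\m S_{m,t}=m\m S$, and $M_n$ is $\mathcal H_a$-measurable for every $a$. Therefore
$m\,\E[\m S\mid M_n]=\sum_a\E[\sum_{t\equiv a}\m Y_{m,t}\mid M_n]$.
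The Cauchy--Schwarz and Jensen inequalities give $m^2\mathcal J\le2m\sum_t\E\|\m Y_{m,t}\|^2$.

There are at least $\log_2(n+1)$ scales. Summing over them gives $\frac12\mathcal J\log_2(n+1)\le3n\cdot4B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:samples}]
\emph{The family.} Let $p=d-1$, $a=(\Delta+\frac1{2p})^{1/2}$ and $h=240\Delta\sqrt\eps/a$. Then $\Lambda/8\le a^2\le\Lambda/4$, $ah\le\Delta$ and $h^2\le\Delta$. For $\theta\in[-h,h]^p$, let $Y_1,\dots,Y_p$ be independent signs with means $\theta_i$. Let $\m X=\pm(a,Y_1/\sqrt{2p},\dots,Y_p/\sqrt{2p})$ with an independent uniform sign. Index the coordinates by $0,\dots,p$. Then $\|\m X\|\le1$ and
\[
\Sig=\m m\m m^\top+\operatorname{diag}(0,D_1,\dots,D_p),\qquad \m m=(a,\theta/\sqrt{2p}),\qquad D_i=\frac{1-\theta_i^2}{2p}.
\]
We have $\lambda_1\ge\Sig_{00}=a^2$, and $\lambda_2\le1/(2p)$ by interlacing. Also $\|\m m\m m^\top-a^2\m e_0\m e_0^\top\|\le ah+h^2$, so $\lambda_1\le a^2+2\Delta\le3a^2$. Thus Assumption~\ref{as} holds, and $\Delta\le\lambda_1-D_i\le4\Delta$.

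Write $\m v_1=(v_0,\dots,v_p)$ with $v_0\ge0$. The eigenvalue equation gives $v_0>0$ and
\[
\frac{v_i}{v_0}=\frac{\lambda_1\theta_i}{a\sqrt{2p}\,(\lambda_1-D_i)} .
\]
So $\sum_{i\ge1}v_i^2/v_0^2\le9a^2h^2/(2\Delta^2)\le1$, and $v_0\ge1/\sqrt2$. It follows that $v_i$ has the sign of $\theta_i$, and that $|v_i|\ge a|\theta_i|/(8\Delta\sqrt p)$.

\emph{An accurate output correlates with $\theta$.} Scale the output so that $\|\m w\|=1$ and $w_0\ge0$. Let $\hat s_i\in\{\pm1\}$ be the sign of $w_i$, and let $W=\{i\ge1:\theta_i\hat s_i<0\}$. On success, one of $\|\m w\pm\m v_1\|^2$ is at most $2\eps$. Since $\|\m w+\m v_1\|^2\ge\frac12$, it is $\|\m w-\m v_1\|^2$. Then $\sum_Wv_i^2\le2\eps$, and
\[
\sum_{i\in W}|\theta_i|\le\sqrt p\cdot\frac{8\Delta\sqrt p}a\cdot\sqrt{2\eps}\le\frac{ph}{20}.
\]
Draw $\theta$ uniformly from the cube. The failure probability is at most $0.1$ for each $\theta$, so
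\[
\E\sum_i\theta_i\hat s_i=\E\|\theta\|_1-2\,\E\sum_{i\in W}|\theta_i|\ge0.8\cdot\frac{ph}2-\frac{ph}{10}=0.3\,ph .
\]
Fix a random tape for which this inequality holds.

\emph{Correlation requires information.} The score of one sample has coordinates $\psi_i=(Y_i-\theta_i)/(1-\theta_i^2)$. By Hoeffding's lemma and $\theta_i^2\le\frac18$, it satisfies the hypothesis of Lemma~\ref{lem:fisher}. Let $\mathcal J_*$ be the bound in that lemma. We have $\partial_{\theta_i}\E_\theta\hat s_i=\E_\theta[\hat s_iS_i]$, and $\hat s_i$ is a function of $M_n$. Integration by parts in $\theta_i$ gives
\[
0.3\,ph\le\sum_i\E\Big[\frac{h^2-\theta_i^2}2\,\E_\theta[\hat s_iS_i]\Big]\le\frac{h^2}2\sup_\theta\E_\theta\big\|\E_\theta[\m S\mid M_n]\big\|_1\le\frac{h^2}2\sqrt{p\,\mathcal J_*}.
\]
Hence $n\gtrsim h^{-2}\max(1,\log_2(n+1)/\beta)$. Finally $h^{-2}\asymp\V/(\Delta^2\eps)\ge1/(\Delta\eps)$, so $\log_2(n+1)\gtrsim\log(1/(\Delta\eps))$.
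\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Constants in this section do not depend on $c$. Let $\m P_s:=\m P-\m v_1\m v_1^\top$ and $\m P_f:=\m I-\m P$. Then $\|\m A\m P_s\|\le1-g$ and $\|\m A\m P_f\|\le\frac12$. The process $\alpha_t:=\m v_1^\top\m z_t$ is a martingale. Put
\[
a_t:=\E\alpha_t^2,\qquad b_t:=\E\|\m P_s\m z_t\|^2,\qquad f_t:=\E\|\m P_f\m z_t\|^2,\qquad u_t:=a_t+b_t+f_t .
\]
Given $\F_{t-1}$, the vectors $\m N_t\m z_{t-1}$ and $\vxi_t$ are centered and uncorrelated. Since $T_k\ge1/g$ and $H\ge r/g$, we have $\nu_k+rq_k\le g\mu_k$. For $t$ in stage $k$, conditions (i) and (ii) therefore give
\begin{align}
\E[\|\m P_s\m z_t\|^2\mid\F_{t-1}]&\le(1-g)\|\m P_s\m z_{t-1}\|^2+g\mu_k\|\m z_{t-1}\|^2,\label{eq:slow}\\
f_t&\le\tfrac14f_{t-1}+\mu_ku_{t-1},\label{eq:fast}\\
a_t-a_{t-1}&\le(\nu_k+q_k)u_{t-1}\le g\mu_ku_{t-1}.\label{eq:sig}
\end{align}

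\textbf{Step 1: a deterministic envelope.} Let $e_0:=2gH$, and $e_t:=(1-\frac g2)e_{t-1}+3g\mu_k$ for $t$ in stage $k$. Let $\phi_t:=2d\,2^{-t}$ and $U_t:=3+2e_t+\phi_t$.

Within stage $k$, the quantity $e_t-6\mu_k$ is nonnegative and shrinks by the factor $1-\frac g2$ at each step. The choice of $T_0$ gives $e_{t_0}\le7\mu_0$. Since $22\exp(-4)<1$, induction gives $e_{t_k}\le7\mu_k$ for all $k$. Also $gH\ge1+gd\ge d^{\,g}$, so $T_0\ge2\log(2d/c)$ and $\phi_{t_0}\le c$. Consequently
\begin{equation}\label{eq:env}
e_t\le28\mu_k,\qquad\phi_t\le4\mu_k,\qquad U_t\le4\qquad(k\ge1,\ t_{k-1}\le t\le t_k).
\end{equation}
In stage $0$, summing the geometric series gives $\sum_{t<T_0}U_t\le(3+12c)T_0+8H+4d$. Hence
\begin{equation}\label{eq:env0}
q_0\sum_{t<T_0}U_t\le6c .
\end{equation}

\textbf{Step 2: second moments.} We claim that, for all $t$,
\begin{equation}\label{eq:ind}
a_t\le a_0+24c\le3,\qquad b_t+g\phi_t\le e_t,\qquad f_t\le e_t+\phi_t .
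\end{equation}
This holds at $t=0$, because $a_0\le2$, $b_0\le2r$ and $f_0\le2d$. Suppose it holds before time $t$, so that $u_i\le U_i$ for $i<t$. Write $e,\phi,\mu$ for $e_{t-1},\phi_{t-1},\mu_k$. Using $g\le\frac14$, $\mu\le\frac18$ and $e\ge6\mu$ in \eqref{eq:slow} and \eqref{eq:fast},
\begin{align*}
b_t+g\phi_t&\le(1-g)(e-g\phi)+g\mu(3+2e+\phi)+g\phi/2\le(1-\tfrac g2)e+3g\mu=e_t,\\
f_t&\le\tfrac14(e+\phi)+\mu(3+2e+\phi)\le e/2+3\mu+\phi/2\le e_t+\phi_t .
\end{align*}

It remains to add up the increments of $a$ up to time $t$. By \eqref{eq:sig} and \eqref{eq:env}, a stage $k\ge1$ contributes at most $4T_kg\mu_k\le36\mu_k$. These stages contribute at most $12c$ in total. If $\nu_0\le q_0$, stage $0$ contributes at most $12c$ by \eqref{eq:sig} and \eqref{eq:env0}.

Otherwise $\|\Gam_i\|\le q_0$ in stage $0$. Let $\m M_i:=\E\m z_i\m z_i^\top$. By independence,
\[
\E[\m N_i\m z_{i-1}\m z_{i-1}^\top\m N_i^\top]=\E[\m N_i\m M_{i-1}\m N_i^\top]\preceq\nu_0\|\m M_{i-1}\|\m I .
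\]
Thus $\|\m M_i\|\le(1+\nu_0)\|\m M_{i-1}\|+q_0U_{i-1}$ for $i\le\min(t,T_0)$. By \eqref{eq:env0}, $\|\m M_i\|\le\exp(c/2)(2+6c)\le3$. The same display now gives $a_i-a_{i-1}\le3\nu_0+q_0U_{i-1}$, and these terms sum to less than $12c$. This proves \eqref{eq:ind}.

\textbf{Step 3: the good event.} Let $\mathcal G$ be the event that $|\alpha_0|>0.002$, that $\max_t|\alpha_t-\alpha_0|\le0.001$, and that the bounds in (iv) hold. Since $\E(\alpha_t-\alpha_0)^2=a_t-a_0\le24c$, Doob's inequality gives $\Prob(\mathcal G)\ge0.99-Cc$. On $\mathcal G$ the sign of $\alpha_t$ is constant, and
\begin{equation}\label{eq:sin}
\sin(\m z_t,\m v_1)\le1000\,(\|\m P_s\m z_t\|+\|\m P_f\m z_t\|).
\end{equation}

\textbf{Step 4: maxima over a stage.} Fix $k\ge1$. Call a variable $Y\ge0$ \emph{$k$-small} if $\Prob(\mathcal G,\,Y^2>x)\lesssim\mu_k/x$ for all $x>0$. This holds if $\E Y^2\lesssim\mu_k$, and it is preserved by sums of boundedly many terms. Maxima below are over $t_{k-1}\le t\le t_k$, with $t>t_{k-1}$ for terms involving $\m N_t$.

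Sum \eqref{eq:slow} up to the first time at which $\|\m P_s\m z_t\|^2>x$. Optional stopping gives
\[
x\,\Prob(\max\|\m P_s\m z_t\|^2>x)\le b_{t_{k-1}}+4T_kg\mu_k\le64\mu_k .
\]
So $\max\|\m P_s\m z_t\|$ is $k$-small. On $\mathcal G$, condition (iv) and $\sqrt{\mu_k}\le\frac14$ give
\[
\|\m P_f\m z_t\|\le\tfrac34\|\m P_f\m z_{t-1}\|+\|\m N_t\m z_{t-1}\|+\sqrt{\mu_k}\,|\alpha_{t-1}|+\tfrac14\|\m P_s\m z_{t-1}\| .
\]
Therefore
\[
\max\|\m P_f\m z_t\|\le\|\m P_f\m z_{t_{k-1}}\|+4\max\|\m N_t\m z_{t-1}\|+4\sqrt{\mu_k}\max|\alpha_t|+\max\|\m P_s\m z_t\| .
\]
Here $f_{t_{k-1}}\le32\mu_k$ and $\sum_t\E\|\m N_t\m z_{t-1}\|^2\le4T_k\nu_k\le2\mu_k$. Doob's inequality gives $\E\max\alpha_t^2\le12$. Every term is thus $k$-small, and \eqref{eq:sin} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:plain}}\label{app:plain}

We analyze the process with the abort rules switched off, and show that they are unlikely to be triggered. The first two subsections apply to both versions.

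\subsection{Tracking the eigenvector}

Let $\m w_t$ be the iterate after step $t$, and $\m u_t$ its normalization. Call the samples read in line~\ref{line:mult} of Algorithm~\ref{alg:main} the \emph{main} samples. Let $\hat\Sig_J$ be the mean of $\m X\m X^\top$ over the main samples for block $J$ in step $t$, and let $\m I_J$ be the coordinate projection onto $J$. Define $\m D_t$ and $\vze_t$ by
\begin{equation}\label{eq:step}
\m D_t:=\sum_J\m I_J\hat\Sig_J,\qquad \m w_t=\m D_t\m u_{t-1}/\rho+\vze_t .
\end{equation}
Let $\F_{t-1}$ contain everything read or drawn before step $t$. In particular it determines the current $\rho$. In both versions $\delta_k^2d\le2^{-11}\mu_k$.

\begin{proposition}\label{prop:track}
Suppose that $\vze_t$ is centered given $\F_{t-1}$ and the main samples of step $t$. Let $\m V_t$ be its conditional covariance. Suppose also that:
\begin{enumerate}
\item[(a)] $\Tr\m V_t\le9\delta_k^2d$ and $\|\m P\m V_t\m P\|\le q_k/64$ in stage $k$;
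\item[(b)] either $\|\m V_t\|\le q_0/64$ throughout stage $0$, or $m_0\ge64\V/(q_0\Lambda^2)$;
\item[(c)] with probability at least $1-c$, $\|\vze_t\|\le3\delta_k\sqrt d$ for all $t$.
\end{enumerate}
If $c$ is a small enough absolute constant, then with probability at least $0.98$ we have $\|\m w_t\|\le2$ for all $t$, and there is a sign $\sigma$ with $\|\m w_t-\sigma\m v_1\|\le\eta_k$ for every step $t$ of every stage $k\ge1$.
\end{proposition}

\begin{proof}
Set $\m z_0:=\sqrt d\,\m w_0$ and $\m z_t:=\gamma_t\m w_t$, where $\gamma_t:=\|\m z_{t-1}\|\rho/\lambda_1\le8\|\m z_{t-1}\|$. Then \eqref{eq:rec} holds with $\m N_t=(\m D_t-\Sig)/\lambda_1$ and $\vxi_t=\gamma_t\vze_t$. The $\hat\Sig_J$ are iid. With $\m E:=\E(\m X\m X^\top-\Sig)^2/(m_k\lambda_1^2)$, we get
\[
\E\m N_t^\top\m N_t=\m E,\qquad\E\m N_t\m N_t^\top=\sum_J\m I_J\m E\,\m I_J .
\]
So (i) holds with $\nu_k=64\V/(m_k\Lambda^2)$. Conditions (ii)--(iv) follow from (a)--(c), since $64\cdot9\cdot2^{-11}<\frac12$.

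For the start, $\E\m z_0\m z_0^\top\preceq(1+\delta_0^2d/4)\m I\preceq2\m I$. Also $\Prob(\sqrt d\,|\m v_1^\top\m u_{\rm init}|\le x)\le x$. This follows from the density bound $\sqrt{d/(2\pi)}$ when $d\ge3$, and from the arcsine law when $d=2$. Take $x=0.003$. By Chebyshev's inequality, rounding changes $\m v_1^\top\m z_0$ by more than $0.001$ with probability $O(c)$. Hence Theorem~\ref{thm:general} applies for small $c$. Intersect its event $\mathcal G$ with the event in (c), and let $\sigma$ be the sign of $\m v_1^\top\m z_0$.

In each stage, $\sum_t\E\|\m N_t\m u_{t-1}\|^2\le\mu_k/2$. In stage $0$ we have $\rho\ge\lambda_1$, so $\|\m w_t\|\le1+\|\m N_t\m u_{t-1}\|+\|\vze_t\|$. On $\mathcal G$ this is at most $2$ throughout the stage, except with probability $O(c)$. Clearly $\|\m w_0\|\le2$.

Now let $k\ge1$. For a unit vector $\m u$, the variable $(\m X^\top\m u)^2$ has variance at most $\V$, and its mean is within $\lambda_1\sin^2(\m u,\m v_1)$ of $\lambda_1$. Clipping can only reduce the distance to $\lambda_1$. So on $\mathcal G$,
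\[
|\rho-\lambda_1|/\lambda_1\le\sin(\m z_{t_{k-1}},\m v_1)+Y+8\mu_k,\qquad\text{where }\E Y^2\le\nu_k .
\]
Since $\rho\ge\lambda_1/8$, the variable $|\lambda_1/\rho-1|$ is $k$-small. By \eqref{eq:step},
\[
\m w_t-\sigma\m v_1=\frac{\lambda_1}\rho\Big(\m A(\m u_{t-1}-\sigma\m v_1)+\m N_t\m u_{t-1}\Big)+\Big(\frac{\lambda_1}\rho-1\Big)\sigma\m v_1+\vze_t .
\]
On $\mathcal G$ we have $\|\m u_{t-1}-\sigma\m v_1\|\le\sqrt2\sin(\m z_{t-1},\m v_1)$. Thus the maximum of $\|\m w_t-\sigma\m v_1\|$ over stage $k$ is $k$-small. The probability that $\mathcal G$ holds and some stage exceeds its radius is at most a constant times
\[
\sum_{k=1}^{k_*}\frac{\mu_k}{\eta_k^2}\le c\sum_{k=1}^{k_*}\big(4^{-k}+4^{k-k_*}\big)\le2c .
\]
None of these constants depends on $c$, so the total failure probability is $0.01+O(c)$.
\end{proof}

Fix such a $c\le0.01$. From now on, implied constants may depend on it. By \eqref{eq:par} and $1\le gH\le17d$,
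\begin{equation}\label{eq:sizes}
T_0\lesssim\min\Big(H,\frac\Lambda\Delta\log d\Big),\qquad H+T_0\asymp d\chi .
\end{equation}

Suppose the conclusion of Proposition~\ref{prop:track} holds. Then the output has $\sin(\m w,\m v_1)\le\eta_{k_*}=2^{-k_*}\le\sqrt\eps$. Suppose in addition that
\begin{equation}\label{eq:ysmall}
\|\m y\|\le\delta_k\sqrt d\quad\text{after every step of every stage }k .
\end{equation}
Since $\delta_k\sqrt d\le2^{-k}\le\eta_k$, we get $\|\bar{\m w}\|\le3$ always, and $\|\bar{\m w}-\sigma\m v_1\|\le2\eta_k$ after each step of a stage $k\ge1$. In stages $0$ and $1$, $\|\m h\|\le6\le12\eta_k$. In later stages, $\|\m h\|\le2\eta_k+2\eta_{k-1}\le10\eta_k$. A partly built $\m h$ is no longer than the finished one. So the abort rule of Algorithm~\ref{alg:main} is never triggered.

\subsection{Counting bits}\label{app:bits}

In stage $k$, both $\bar{\m w}$ and $\m h$ lie in $\delta_k\Z^d$, because the grids are nested. By the abort rule and \eqref{eq:code}, together they take at most
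\begin{equation}\label{eq:bits}
d\Big(\log_2\frac3{\delta_k\sqrt d}+\log_2\frac{12\eta_k}{\delta_k\sqrt d}+8\Big)\le\frac d2\log_2\frac1\eps+d\log_2\frac1{\delta_0^2d}+O(d)
\end{equation}
bits. Here we used $4^k\eta_k\le2^{k_*}$.

The partial sums in $\textsc{Mult}(\m x,J,m,\delta)$ have norm at most $\|\m x\|+\delta\sqrt d$ and lie on a grid of width $\delta\Delta/m$. In all our calls, $m$, $K$, $1/\Delta$ and $\|\m x\|/(\delta\sqrt d)$ are at most $\exp(O(L))$. By \eqref{eq:code}, a constant number of such accumulators take $O(\lceil d/K\rceil L)=O(sd+L)$ bits. The sum defining $\rho$ and the loop counters take $O(L)$ bits.

\subsection{Finishing the proof}

In the plain version, condition on $\F_{t-1}$ and the main samples. The coordinates of $\vze_t$ are then independent, centered, and bounded by $\delta_k\Delta+\delta_k\le2\delta_k$. Hence $\|\vze_t\|\le2\delta_k\sqrt d$ and $\m V_t\preceq4\delta_k^2\m I\preceq(q_k/64)\m I$. Proposition~\ref{prop:track} applies and \eqref{eq:ysmall} is trivial, so the algorithm succeeds with probability at least $0.98$.

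By \eqref{eq:sizes}, $\delta_0^2d\asymp1/\chi$, and Appendix~\ref{app:bits} gives the memory bound. The number of samples is at most
\[
\sum_k(KT_k+1)m_k\lesssim K\sum_k\Big(T_k+\frac{\V T_k^24^k}{\Lambda^2}\Big)\lesssim K\Big(\frac\Lambda\Delta\log\frac d\eps+\frac{\V\log^2d}{\Delta^2}+\frac{\V}{\Delta^2\eps}\Big).
\]
Each sample requires a constant number of passes over vectors of length $d$.\qed

\section{Proof of Theorem~\ref{thm:comp}}\label{app:comp}

Assume that $d\Delta\le1$ and $d\Lambda\ge\ell^{40}$. Then $\ell^{40}\le d\le1/\Delta\le\exp(L)$ and $K\le\ell$. The constant $C_2$ is chosen after $c$, so we may take $\ell$ and $\ell/L$ as large as needed. Rotation preserves Assumption~\ref{as}, and $\Sig$ now denotes the rotated covariance. Put
\[
\m B:=\Sig/\Lambda,\qquad\m F:=\m I-(\m I-\m B)^\ell,\qquad\m W:=(\m I-\m G)\m F,
\]
and let $\m C$ be as in \eqref{eq:tele}. Both $\m B$ and $\m F$ lie between $\m0$ and $\m I$. Moreover, $\|\m B\|_F^2\le\Tr\m B\le1/\Lambda$ and $\|\m F\|_F^2\le\Tr\m F\le\ell/\Lambda$.

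\subsection{The exact correction}

\begin{lemma}\label{lem:sketch}
With probability at least $0.99$ over the signs and $\mathcal I$, we have $|\mathcal I|\le2d/\ell$ and
\[
\sum_{i\ge0}\|\m W^i\|\le3\ell,\qquad\|\m P(\m I-\m C)\|\le\Delta,\qquad\|\m C\|_F\le3\ell^3/\sqrt\Lambda .
\]
\end{lemma}

\begin{proof}
By Chebyshev's inequality, $|\mathcal I|>2d/\ell$ has probability at most $\ell/d$. For the rest we follow the standard analysis of subsampled randomized transforms \cite{srht}. The entries of the cosine transform are at most $\sqrt{2/d}$ in magnitude. By Hoeffding's inequality, all coordinates of all rotated eigenvectors have square at most $\ell/d$, except with probability $2d^2\exp(-\ell/4)$. In that case the columns $\m f_i$ of $\m F^{1/2}$ satisfy $\|\m f_i\|^2=\m F_{ii}\le\ell^2/(d\Lambda)$.

Now
\[
\m F^{1/2}(\m G-\m I)\m F^{1/2}=\sum_i\big(\ell\,1_{\{i\in\mathcal I\}}-1\big)\m f_i\m f_i^\top .
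\]
Lemma~\ref{lem:bern} applies with $b=\sigma^2=\ell^3/(d\Lambda)\le\ell^{-37}$. So this matrix has norm at most $\frac12$, except with probability $2d\exp(-\ell^{37}/10)$. The three failure probabilities sum to at most $0.01$.

For $i\ge1$,
\[
\m W^i=(\m I-\m G)\m F^{1/2}\big[\m F^{1/2}(\m I-\m G)\m F^{1/2}\big]^{i-1}\m F^{1/2},
\]
so $\|\m W^i\|\le\ell\,2^{1-i}$. This proves the first bound. The third follows from $\|\m G\|\le\ell$ and the bound on $\|\m F\|_F$. On the range of $\m P$, the eigenvalues of $\m B$ exceed $1/16$, so $\|\m P(\m I-\m F)\|\le\exp(-\ell/16)$. By \eqref{eq:tele}, $\|\m P(\m I-\m C)\|\le5\ell\exp(-\ell/16)\le\Delta$.
\end{proof}

Fix signs and a set $\mathcal I$ with these properties.

\subsection{Computing the correction at low precision}

For a random vector, let $\dn{\m x}:=\sup_{\|\m u\|\le1}\|\m u^\top\m x\|_{L^\ell}$. For a fixed matrix $\m M$,
\begin{equation}\label{eq:dn}
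\dn{\m M\m x}\le\|\m M\|\,\dn{\m x},\qquad\|\m M\m x\|_{L^\ell}\le\|\m M\|_F\,\dn{\m x}.
\end{equation}
The second bound is the triangle inequality in $L^{\ell/2}$, applied to the squared coordinates of $\m M\m x$. By Lemma~\ref{lem:burk}, the error $\vom$ of a stochastic rounding to $\delta\Z^d$ has $\dn{\vom}\le\ell\delta$.

\begin{lemma}\label{lem:mc}
Let $\vom$ be independent of the fresh samples and roundings in Algorithm~\ref{alg:comp}, with $\dn{\vom}\le\ell\delta$. With the abort rule switched off, the output satisfies
\[
\E[\m y^+\mid\vom]=\m C\vom,\qquad\dn{\m y^+-\m C\vom}\le2\delta\sqrt{d\Delta}/\ell^2 .
\]
Each execution of line~\ref{line:inner} has $\|\m b\|_1>\delta d/\ell$ with probability at most $\exp(-\ell)$.
\end{lemma}

\begin{proof}
By scaling, take $\delta=1$. Consider one run. Let $\m x_i$ be the value of $\m x$ after round $i$, with $\m x_0=\vom$. Let $\m a_{i,j}$ be the value of $\m a$ after $j$ updates in round $i$. Define the errors $\m e_{i,j}$ by
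\[
\m a_{i,j}=\m a_{i,j-1}+\m B(\m x_{i-1}-\m a_{i,j-1})+\m e_{i,j}.
\]
Each error is centered given everything before it. With $\bar{\m e}_{i,j}:=\sum_{l\le j}(\m I-\m B)^{j-l}\m e_{i,l}$, solving the recursion gives
\begin{equation}\label{eq:solve}
\m a_{i,j}=\big(\m I-(\m I-\m B)^j\big)\m x_{i-1}+\bar{\m e}_{i,j},\qquad
\m x_i=\m W^i\vom+\sum_{l=1}^i\m W^{i-l}(\m I-\m G)\bar{\m e}_{l,\ell}.
\end{equation}
Hence the result of the run, $\hat{\m y}:=\m G\sum_{i=1}^\ell\m a_{i,\ell}$, has conditional mean $\m C\vom$.

We show by induction, in order of execution, that $\dn{\m e_{i,j}}\le2\ell$. Suppose this holds for all earlier errors. By \eqref{eq:solve} and Lemma~\ref{lem:sketch}, the vectors computed so far satisfy
\begin{equation}\label{eq:poly}
\dn{\bar{\m e}}\le2\ell^2,\qquad\dn{\m x}\le3\ell^2+6\ell^4,\qquad\dn{\m a}\le\ell^5,\qquad\dn{\m x-\m a}\le\ell^5 .
\end{equation}
The next error has three parts.
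\begin{itemize}
\item The sampling error is a sum of $Km'$ martingale differences. A fresh sample is independent of $\m x-\m a$ and lies in the unit ball, so $\|\m X^\top(\m x-\m a)\|_{L^\ell}\le\ell^5$. Each difference thus has $L^\ell$ norm at most $2\ell^5/(\Lambda m')$. By Lemma~\ref{lem:burk}, the sum has $L^\ell$ norm at most $2\ell^6\sqrt{K/m'}/\Lambda\le1$.
\item The rounding error inside \textsc{Mult} has Euclidean norm at most $\Delta\sqrt d\le1$.
\item The final rounding error has $\dn{\cdot}\le\ell$.
\end{itemize}
The total is at most $\ell+2\le2\ell$, which completes the induction.

By \eqref{eq:poly}, $\dn{\hat{\m y}}\le\ell^7$, and so $\dn{\hat{\m y}-\m C\vom}\le2\ell^7$ by Jensen's inequality. The $R$ runs are independent given $\vom$. Lemma~\ref{lem:burk} gives $\dn{\m y^+-\m C\vom}\le2\ell^8/\sqrt R\le2\sqrt{d\Delta}/\ell^2$.

Finally, write $\m b=\Q(\m b',1)$, where $\m b'$ collects the $K$ outputs of \textsc{Mult}. By \eqref{eq:dn} and the first two parts above, $\|\m b'\|_{L^\ell}\le\ell^5\|\m B\|_F+2\le2\ell^5/\sqrt\Lambda$. Given $\m b'$, the norm $\|\m b\|_1$ has mean $\|\m b'\|_1\le\sqrt d\,\|\m b'\|$. It is a sum of $d$ independent terms, each within $1$ of its mean. By Lemma~\ref{lem:burk}, the $L^\ell$ norm of $\|\m b\|_1$ is at most
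\[
2\ell^5\sqrt{d/\Lambda}+\ell\sqrt d\le\frac d{3\ell}.
\]
Markov's inequality gives the last claim.
\end{proof}

\subsection{Finishing the proof}

\textbf{Samples.} There are $t_{k_*}\lesssim\ell\Lambda/\Delta$ steps. All calls to \textsc{Compensate} together read
\[
t_{k_*}\cdot K\cdot R\ell^2\cdot Km'\lesssim\frac{\ell^{39}}{d\Lambda\Delta^2}\le\frac1{\Delta^2}
\]
samples. By \eqref{eq:sizes}, $H+T_0\asymp1/\Delta$. So $m_0\lesssim1/(\Lambda\Delta)$, and stage $0$ reads $O(K\log(d)/\Delta^2)$ main samples. The remaining samples are counted as in Theorem~\ref{thm:plain}. This proves the stated bound on $n$.

\textbf{Accuracy.} Fix a step $t$ of stage $k$, write $\delta=\delta_k$, and condition on $\F_{t-1}$ and the main samples. Let $\m f$ be the total rounding error inside the main calls to \textsc{Mult}. Let $\vom=\sum_J\vom_J$ be the sum of the residues $\bar{\m p}-\m p$. Each of these two vectors has independent centered coordinates, bounded by $\delta\Delta$ and by $\delta$ respectively. With $\m y$ the new correction,
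\[
\vze_t=\m f+\vom-\m y=\m f+(\m I-\m C)\vom-(\m y-\m C\vom).
\]
Apply Lemma~\ref{lem:mc} to each $\vom_J$. It shows that $\vze_t$ is centered, and that $\dn{\m y-\m C\vom}\le2\delta\sqrt{d\Delta}/\ell$. For a unit vector $\m u$ in the range of $\m P$, Lemma~\ref{lem:sketch} now gives
\[
\|\m u^\top\vze_t\|_{L^2}\le2\delta\Delta+2\delta\sqrt{d\Delta}/\ell\le4\delta\sqrt{d\Delta}/\ell .
\]
Since $q_k\gtrsim\mu_k\Delta\ge\delta^2d\Delta$, we obtain $\|\m P\m V_t\m P\|\le q_k/64$ when $C_2$ is large. Next, by \eqref{eq:dn},
\[
\|\m y\|_{L^\ell}\le\|\m C\|_F\,\ell\delta+\sqrt d\cdot2\delta/\ell\le\delta\sqrt d/3 .
\]
As $\|\vze_t\|\le2\delta\sqrt d+\|\m y\|$, this gives $\Tr\m V_t\le9\delta^2d$. It also gives $\Prob(\|\m y\|>\delta\sqrt d)\le\exp(-\ell)$.

The number of steps and the number of executions of line~\ref{line:inner} of Algorithm~\ref{alg:comp} are both $O(\Delta^{-2})=O(\exp(2L))$. By a union bound, with probability at least $1-c$, condition \eqref{eq:ysmall} holds and Algorithm~\ref{alg:comp} never aborts. We have now verified (a) and (c) of Proposition~\ref{prop:track}, and (b) holds by the choice of $m_0$. By that proposition and the paragraph containing \eqref{eq:ysmall}, the algorithm succeeds with probability at least $0.98-c-0.01\ge0.9$.

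\textbf{Memory.} Now $\delta_0^2d\asymp1$, so \eqref{eq:bits} is $\frac d2\log_2\frac1\eps+O(d)$. Algorithm~\ref{alg:comp} holds three vectors of $\delta\Z^d$, namely $\m a$, $\m b$ and the copy that represents $\m x$. By its abort rule each has $\|\cdot\|_1\le\delta d$, so each takes at most $4d$ bits by \eqref{eq:code}. Its input is determined by $\m p$ and $\bar{\m p}$, which are kept during the call. These two vectors and the inner accumulator are covered by Appendix~\ref{app:bits}.

The vectors $\m y,\m y',\m y^+$ are supported on $\mathcal I$. Their entries are multiples of $\delta/R$ and have magnitude $O(\ell^3d\delta)$. They take $O(|\mathcal I|L)=O(d)$ bits. Since $L\le d$, part~1 follows. The cosine transform costs $O(d\log d)$ operations per sample.

\textbf{Part 2.} If the hypotheses of part~1 fail, use Theorem~\ref{thm:plain}. Either $\Delta>1/d$ and $\chi\le2$, or $d<\ell^{40}/\Lambda$ and $d\log_2\chi\lesssim dL\lesssim L^{41}/\lambda_1$.\qed

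\section{Proofs of the Corollaries}\label{app:cor}

Let $C_1\ge1$ bound the constants in the memory bounds of Theorem~\ref{thm:plain} and Theorem~\ref{thm:comp}(1).

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Part~1 follows from Lemma~\ref{lem:bits} for large $d$. The lower bound in part~2 is Lemma~\ref{lem:samples}, since $\V\asymp\Delta$.

For the upper bound, note that $\beta-\frac12\log_2\frac1\eps\ge\gamma\beta$. Apply Theorem~\ref{thm:plain} with $s=\gamma\beta/(3C_1)$, which is at least $1$ if $\eps_0$ is small. Then $\log_2\chi\le1\le\gamma\beta/3$. Also $L\lesssim\log d+\beta$, so $C_1L\le\gamma\beta d/3$ if $d_0$ is large. The memory is therefore at most $\beta d$. Since $\log^2d\le1/\eps$, the sample size is $O((1+L/s)/(\Delta\eps))$, and $L\lesssim\log(1/\Delta)+\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
Let $\eps$ be $C_3$ times the claimed bound, where $C_3\ge4^{C_1}$ is a large constant. If $\eps>\frac12$, any output will do. Otherwise apply Theorem~\ref{thm:plain} with $\max(1,s/C_1)$ in place of $s$. Since $\V\ge\Delta^2$, we have $\eps\ge1/n$, and hence $L\lesssim\log n$. Also
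\[
\tfrac12\log_2\tfrac1\eps\le\beta-s-C_1-\log_2\chi,
\]
so the memory is at most $\beta d+O(\log n)$. The sample size is $O(n/C_3+\log^3(dn)/\Delta^2)$, which is at most $n$ for large $C_3$ and $C$.

If $\Delta\ge1/d$, then $\chi\le2$. If $\Delta<1/d$ and $\Lambda\ge(C\log n)^{40}/d$, repeat the argument with Theorem~\ref{thm:comp}(1) and with $1$ in place of $\chi$.
\end{proof}

\section{Related Work}\label{app:related}

\textbf{Streaming PCA.} The stochastic power method was analyzed in \cite{mcj,hp}, and with growing batches in \cite{lll}. The rate $\V/(n\Delta^2)$ in exact arithmetic is due to \cite{jain}. The recursion for $\|\m M_i\|$ in Appendix~\ref{app:general} is modelled on their second-moment argument. Recent papers treat adaptation to the eigengap \cite{prs}, gap-free rates \cite{gkty} and inference \cite{xl}, for iterates made of real numbers. The view of rounding in streaming PCA as conditionally centered noise is taken from \cite{dkps}.

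\textbf{Low-precision optimization.} Refining a grid around the current iterate is the bit-centering idea of \cite{halp}. The paper \cite{adva} uses quantized messages to compute a leading eigenvector across several machines. It counts communicated bits rather than stored bits. Adjusting some coordinates to absorb the rounding errors of others is the principle of GPTQ \cite{gptq}, and QuIP \cite{quip} combines it with random rotations. Those two methods have the second-moment matrix in memory. Algorithm~\ref{alg:comp} sees only samples and has $O(sd)$ bits.

\textbf{Estimation with few bits.} The paper \cite{bgw} showed that finding the majority of $n$ random bits in a stream takes $\Omega(\log n)$ bits, and extended this to many simultaneous instances. The paper \cite{wwd} determined the optimal risk in a streaming mean estimation problem, with a sample penalty of order $1+\log(ed)/(1+\beta)$ at $\beta$ bits per coordinate. The coordinates of a mean can be estimated one group at a time. Those of an eigenvector depend on each other, so the iterate must be stored and rounded many times. Theorems~\ref{thm:general}--\ref{thm:comp} control the cost of that repeated rounding.

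\end{document}
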